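# Simultaneous Best Responses in Contribution-Aware Federated Learning: An Undecidability Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contribution-aware federated learning (CAFL) game of Huang et al., participants choose real-valued batchsizes and receive the model only if they meet a common threshold. The server computes an equilibrium from their reported parameters. We ask whether this guarantee can be extended to participants who report nothing and, in each round, simultaneously play exact best responses to the previous round. We prove that convergence of this process from the zero profile is undecidable. This holds even when all valuations, unit costs and data sizes are integers, the threshold is one sample, and the pure Nash equilibrium is unique. In our games the process either reaches the equilibrium in finite time or keeps the global batchsize more than 20% away from its equilibrium value forever. Convergence is decidable without the threshold, and also when every participant's preferred global batchsize is rational. Our construction has exactly one participant for whom it is irrational.

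## 1 Introduction

In participant-centric federated learning (FL), a group of users trains a model for its own use, and no broker pays for the work. Each user would like the others to bear the training cost, so collaboration has to be sustained by the rule that governs access to the model.

Huang et al. [1] study two such rules. In contribution-oblivious FL (COFL), everyone receives the model. The equilibrium is unique for generic parameters, but many participants may contribute nothing. In contribution-aware FL (CAFL), only those who meet a minimum batchsize receive the model. This discourages free-riding, but a pure equilibrium may fail to exist. Huang et al. associate unstable behavior with this failure, and they give an efficient algorithm that removes participants until an equilibrium exists.

Their algorithm needs every participant's private parameters. The obvious alternative is for the server to announce the global batchsize after each round and let everyone respond. Simultaneous responses can overshoot, so convergence cannot be expected in every game [2]. One would instead like to know which games are safe. This is our first question: *can the equilibrium analysis of CAFL be extended to a test for convergence, or to a bound on the convergence time?*

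The game offers little room for complicated behavior. All utilities have the same form, participants interact through a single sum, and every piece of every best response has slope $0$ or $-1$. This leads to a second question: *if convergence is hard to predict, which features of the model are responsible?*

Our answers concern exact, simultaneous best responses with real-valued batchsizes.

- *Undecidability in CAFL.* From any Turing machine we build a game with integer data and a unique pure equilibrium. Best responses from the zero profile converge if and only if the machine halts. Hence there is no convergence test and no computable bound on the convergence time.
- *The features responsible.* The same problem is decidable for COFL. It is also decidable for CAFL if the quantities $\beta_k$ of [1], the participants' preferred global batchsizes, are all rational. One irrational $\beta_k$ suffices for undecidability.
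- *Unbounded memory with integer slopes.* The formula for $\beta_k$ in [1] contains a square root, so an integer valuation can introduce the golden ratio into the dynamics. We use it to store words of unbounded length in the batchsizes.

Section 2 gives the model. Sections 3 and 4 state the results for COFL and CAFL, and Section 5 describes the construction. Section 6 reviews earlier work and Section 7 concludes. The appendices contain the proofs.

## 2 System Model

### 2.1 Utilities and Games

We use the model of [1]. Participant $k$ has a valuation $\theta_k$, a unit training cost $A_k$ and a data size $B_k^{max}$. Her optimal CPU frequency does not depend on the others and is absorbed into $A_k$. She chooses a real batchsize $B_k$. Write $B=\sum_k B_k$ and $B_{-k}=B-B_k$. If she receives the model, her utility is

$$U_k=\theta_k\ln(1+\sqrt B)-A_kB_k. \tag{1}$$

**Game 1 (COFL).** Participant $k$ chooses $B_k\in[0,B_k^{max}]$ and obtains (1).

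**Game 2 (CAFL).** A threshold $0<B_{th}\le\min_k B_k^{max}$ is given. Participant $k$ either chooses $B_k\in[B_{th},B_k^{max}]$ and obtains (1), or chooses $B_k=0$ and obtains $0$.

We call a game *integer* if all $\theta_k$, $A_k$, $B_k^{max}$ and, in CAFL, $B_{th}$ are positive integers.

### 2.2 Best Response Dynamics

Let $r_k=\theta_k/A_k$. The utility (1) is strictly concave in $B_k$, and its derivative vanishes when $B$ equals

$$\beta_k=\frac{r_k+1-\sqrt{2r_k+1}}{2},\qquad\text{equivalently}\qquad r_k=2\beta_k+2\sqrt{\beta_k}. \tag{2}$$

Write $[x]_a^b=\min\{\max\{x,a\},b\}$. The best response in COFL is $[\beta_k-B_{-k}]_0^{B_k^{max}}$. For CAFL we need two special cases of the formula in [1].

**Proposition 1.** *Let $B_{th}=1$.*

*(a) If $\beta_k\ge1$, the unique best response is $[\beta_k-B_{-k}]_1^{B_k^{max}}$.*

*(b) If $B_k^{max}=1$, the best response is $1$ when $B_{-k}>\Phi_k$ and $0$ when $B_{-k}<\Phi_k$, where $\Phi_k=(e^{1/r_k}-1)^2-1$.*

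See Appendix A.1 for the proof.

**Definition 1.** In the *dynamics*, $B_k(n+1)$ is the best response to $B_{-k}(n)$, for all $k$ at once. Unless stated otherwise, $B_k(0)=0$ for every $k$. The dynamics *converge* if the sequence of profiles has a limit.

In an integer game started from a profile of algebraic numbers, nobody is ever indifferent between joining and leaving (Appendix A.3). Tie-breaking therefore plays no role.

## 3 Contribution-Oblivious FL Dynamics

Without a threshold, every best response is nonincreasing in the others' contributions. A standard monotonicity argument then settles the long-run behavior.

**Theorem 1.** *In a COFL game, the profiles in even rounds converge, and so do those in odd rounds. For integer COFL games, convergence of the dynamics is decidable.*

The proof is in Appendix A.2. The only way for COFL to fail to converge from the zero profile is to approach a cycle of length two.

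## 4 Contribution-Aware FL Dynamics

### 4.1 Rational Preferred Batchsizes

A threshold destroys this monotonicity, because some participants join only when the others contribute enough. That alone does not make the problem undecidable.

**Theorem 2.** *Convergence of the dynamics is decidable for integer CAFL games in which every $\beta_k$ is rational.*

The proof, in Appendix A.3, observes that only finitely many profiles can occur.

### 4.2 One Irrational Preferred Batchsize

Our main result shows that Theorem 2 cannot tolerate a single exception.

**Theorem 3.** *From any Turing machine $M$ one can compute an integer CAFL game with $B_{th}=1$ that has the following properties.*

1. *The $\beta_k$ are pairwise distinct, and exactly one is irrational.*
2. *There is exactly one pure Nash equilibrium. Let $B^*$ be its global batchsize.*
3. *If $M$ halts on the empty tape, the dynamics reach the equilibrium in finitely many rounds.*
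4. *Otherwise $B(n)>1.2B^*$ in every odd round and $B(n)<0.8B^*$ in every even round.*

Section 5 gives the construction, and Appendix B.4 completes the proof. These games satisfy the assumption in [1] that the $\beta_k$ have no ties. They also have an equilibrium, so the instability that removal is meant to cure is absent. Two consequences are proved in Appendix B.5.

**Corollary 1.** *For integer CAFL games with a unique pure equilibrium, it is undecidable whether the dynamics converge, and whether $B(n)$ ever comes within 20% of $B^*$. No computable function of the game bounds the convergence time in those games where the equilibrium is reached.*

**Corollary 2.** *Let $\varphi=(1+\sqrt5)/2$. There is one fixed integer CAFL game with a unique pure equilibrium for which convergence from a given initial profile, with entries in $\mathbb Z[\varphi]$, is undecidable.*

## 5 Game Construction and Discussion

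We first reduce a Turing machine to a program with two real registers. We then choose participants whose best responses execute one line of the program every two rounds.

### 5.1 Register Programs

**Definition 2.** A *register program* is a finite set of lines, each of a type in Table 1. Executing a line performs

$$u\leftarrow m(u+v)+b,\qquad\text{and then}\qquad v\leftarrow m'(u+v)+b'. \tag{3}$$

There is one START line and one HALT line. The run begins at START with $u=v=0$, never returns there, and ends if it executes HALT. A SKIP line has two successors, possibly equal. The *low* one is taken if the new $v$ is at most $0.9$, and the *high* one if it is at least $1$. Every other line except HALT has one successor.

A run is *clean* if $|u|\le1$ and $0\le v\le3$ after every line, and no SKIP ends with $0.9<v<1$.

**Table 1. Line types**

| Type | $m$ | $b$ | $m'$ | $b'$ |
|---|---|---|---|---|
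| START, HALT | 0 | 0 | 0 | 0 |
| SKIP | 1 | 0 | 1 | 0 |
| ERASE | 1 | $-\varphi$ | 1 | $-1$ |
| WRITE | 1 | $1-\varphi$ | 1 | 1 |
| TURN1 | 0 | 0 | 1 | 0 |
| TURN2 | 1 | 0 | 0 | 0 |
| TURN3 | 1 | 0 | 3 | 0 |

**Proposition 2.** *From a Turing machine $M$ one can compute a register program whose run is clean, and which halts if and only if $M$ halts on the empty tape.*

The proof is in Appendix B.1. The linear map of SKIP expands one direction by $\varphi^2$ and contracts another by the same factor. The first direction holds a word being read, and the second holds a word being written. The three TURN lines make the written word readable.

### 5.2 Three Kinds of Participants

The game has a *leader* with $\beta_k=B_k^{max}=z$, where $z$ is a perfect square. She will be the critical participant in the sense of [1]. The others form the *pool*. Let $d=B-z$.

Each pool member has a *level* $\ell$ with $z+\ell\ge2$, and an intended *response function* $R$. There are three kinds.

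- An *up-step* has $B_k^{max}=1$ and $\Phi_k\in(z+\ell-1,z+\ell)$. Her function is $R(d)=\mathbf 1[d>\ell]$.
- A *down-step* has $B_k^{max}=2$ and $\beta_k\in(z+\ell,z+\ell+1)$. Her function is $R(d)=2-\mathbf 1[d>\ell]$.
- A *ramp* has an integer *width* $1\le w\le|\ell|$, data size $1+w$, and $\beta_k=z+\ell\ge1+w$. Her *rest value* $h$ is $1+w$ if $\ell>0$ and $1$ if $\ell<0$. Her function is $R(d)=[h+\ell-d]_1^{1+w}$.

A ramp's function has slope $-1$ on the segment between $\ell$ and $\ell+w\operatorname{sgn}\ell$. It is a constant integer on each side of that segment.

**Proposition 3.** *Consider a profile with global batchsize $z+d$. A step's best response is $R(d)$ if $|d-\ell|\ge2$. A ramp's best response is $R(d)$ in each of these cases:*

*(a) she is at her rest value;*

*(b) $B_k\ge1$ and $\ell d\le0$, in which case $R(d)=h$;*

*(c) the profile is zero.*

See Appendix B.2. If $d$ alternates in sign and avoids the levels of the steps, the pool therefore responds to $d$ alone. The leader supplies the memory of the round before.

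### 5.3 The Game

Number the program lines $1,\dots,N$. HALT comes first, the ERASE and WRITE lines are $2,\dots,N'$, and START is last. Let $q$ be a large odd integer. Constants in $O(\cdot)$ are computable from $N$, so a large enough $q$ can be computed. Line $s$ receives the address

$$a_s=\lfloor q/4\rfloor+20s.$$

By (2), the integer ratio $r=(5q^2-1)/2$ gives the preferred batchsize

$$\hat\beta=q^2+\Big(\frac{q+1}{2}\Big)^2-q\varphi. \tag{4}$$

This will be the only irrational $\beta_k$. Consecutive squares below $2q^2$ differ by less than $3q$. We can thus choose a perfect square $z$ with $\hat\beta-z\in q[a_2-7,a_2-4]$, where $q[a,b]$ denotes $[qa,qb]$. Then $z=q^2+O(q)$.

We prescribe the pool's response on disjoint *windows*. These are $\{-z\}$, $\{0\}$, and, for each line $s$,

$$I_s^+=q[a_s-4,\,a_s+4],\qquad I_s^-=q[-a_s-4,\,-a_s+4],$$

with two modifications. The window $I_N^+$ extends to $+\infty$. For a SKIP line, $I_s^-$ is replaced by a low window $q[-a_s-4,-a_s+0.9]$ and a high window $q[-a_s+1,-a_s+4]$.

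Set $P(-z)=qa_N$, $P(0)=0$, and

$$P(d)=\begin{cases}m_s(qa_s-d)+qb_s,&d\in I_s^+,\\ qa_{s'}-m'_s(d+qa_s)-qb'_s,&d\in I_s^-.\end{cases} \tag{5}$$

Here $s'$ is the successor of $s$, low or high according to the window. For HALT, read $a_{s'}=0$.

**Proposition 4.** *For all large odd $q$, one can compute a pool that forms an integer game with the leader and satisfies the following conditions.*

1. *On every window the response functions sum to $S_0+P$, for one constant $S_0\ge0$.*
2. *The level of every step is at distance at least $2$ from every window.*
3. *The pool's data sizes sum to at most $2z/3$.*
4. *The $\beta_k$ are pairwise distinct, and only $\hat\beta$ is irrational.*

The proof is in Appendix B.3. In this game, the approximate size of $|d|$ identifies the current line, and the position of $d$ within its window gives a sum of registers.

### 5.4 Discussion of the Assumptions

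**Exact batchsizes.** Like [1], we treat batchsizes as real numbers. Rounding them to integers leaves finitely many profiles and makes convergence decidable.

**Worst-case parameters.** The leader and the ramps need exact valuation-to-cost ratios. We make no claim about randomly drawn games.

**Update rule.** The theorem does not cover sequential or damped responses. It also leaves intact the efficient computation of equilibria by the server in [1].

## 6 Related Work

**Incentives in FL.** The two games and their best responses are due to Huang et al. [1], who prove no results about dynamics. Karimireddy et al. [3] counter free-riding by tying the accuracy a participant receives to her contribution. Murhekar et al. [4] study equilibria and convergent dynamics in a related data-sharing game.

**Dynamics in aggregative games.** Theocharis [2] showed that simultaneous Cournot adjustment can be unstable, and Rand [5] found chaos in duopoly models. Vanelli et al. [6] characterize equilibria of binary games that mix coordinating and anti-coordinating agents, who resemble our up-steps and down-steps. Ramazi and Roohi [7] study oscillations in such populations. Babichenko [8] gives a best-reply process that quickly reaches approximate equilibria when every player has small influence.

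**Complexity of game dynamics.** Fabrikant and Papadimitriou [9] and Mirrokni and Skopalik [10] prove PSPACE-completeness results for best responses in succinct finite games. The closest undecidability results we know are those of Engelberg et al. [11], on guaranteed convergence under asynchronous interaction, and Andrade et al. [12], on replicator dynamics in suitably designed matrix games. Theorem 3 concerns one synchronous trajectory from the zero profile, with no schedule, network or payoff matrix in which to encode the machine. We know of no earlier undecidability result for best responses in a public goods game with a single aggregate.

**Computation by piecewise affine maps.** Storing a tape in the digits of real numbers is an idea of Moore [13], Koiran et al. [14], and Siegelmann and Sontag [15]. Their simulations write symbols using fractional coefficients, which CAFL does not provide. Golden-ratio coding of the Fibonacci matrix is also known; see Sidorov and Vershik [16]. We add the TURN operation, which makes this coding universal using only updates of the form (3), and the realization of those updates by an integer CAFL game.

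## 7 Conclusion

The equilibrium analysis of CAFL cannot be extended to a general convergence test or time bound for exact simultaneous best responses, even with integer data and a unique pure equilibrium. Both the threshold and an irrational preferred batchsize are needed for this conclusion. It remains open whether convergence is decidable for damped responses, or from the zero profile when the number of participants is fixed.

## Appendix A: Best Responses and the Decidable Cases

### A.1 Proof of Proposition 1

Let $g(B)=\ln(1+\sqrt B)$. By strict concavity, the best positive batchsize is $[\beta_k-B_{-k}]_1^{B_k^{max}}$. If $\beta_k\ge1$, choosing $1$ already earns at least $\theta_kg(1)-A_k>\theta_kg'(1)-A_k\ge0$. Leaving is therefore strictly worse, which proves (a). Part (b) is a rearrangement of $\theta_kg(B_{-k}+1)>A_k$ and its reverse. ∎

### A.2 Proof of Theorem 1

The joint best response map $T$ is continuous and reverses the coordinatewise order, so $T^2$ preserves that order. Starting from zero, the even iterates increase to the least fixed point $\underline x$ of $T^2$. The odd iterates converge to $T\underline x$, which is also fixed by $T^2$.

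If $x$ is fixed by $T^2$, then so is $Tx$. Hence $Tx\ge\underline x$, and $\underline x\le x=T^2x\le T\underline x$. The dynamics therefore converge if and only if $T^2$ has exactly one fixed point. This is a first-order statement about the reals with algebraic coefficients, and such statements are decidable by Tarski's theorem [17]. ∎

### A.3 Proof of Theorem 2

The best positive batchsize is $b=[\beta_k-B_{-k}]_{B_{th}}^{B_k^{max}}$. Whether participant $k$ joins depends on the comparison of $\theta_k\ln(1+\sqrt{B_{-k}+b})$ with $A_kb$. In an integer game at an algebraic profile, the second number is algebraic. The first is transcendental, by Lindemann's theorem that the logarithm of a positive algebraic number other than $1$ is transcendental. The two numbers thus differ, and they can be compared by computing enough digits. The next profile is again algebraic.

Now let $D$ be a common denominator of the $\beta_k$. By induction, $B_k(n)$ lies in the finite set $D^{-1}\mathbb Z\cap[0,B_k^{max}]$. Iterate until a profile repeats, and check whether the cycle has length one. ∎

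## Appendix B: The Undecidable Case

### B.1 Proof of Proposition 2

*Step 1: two stacks of bits.* Let $\rho=\varphi^2$. A stack is a binary sequence $x=x_1x_2\cdots$ with finitely many ones, whose top is $x_1$. Put

$$\langle x\rangle=\sum_{i\ge1}x_i\rho^{-i}\in[0,1/\varphi).$$

We represent an input stack $x$ and an output stack $y$ by

$$(u,v)=\langle x\rangle\,\mathbf e+\langle y\rangle\,\mathbf c,\qquad \mathbf e=(\varphi,\rho),\quad \mathbf c=(-\varphi,1). \tag{6}$$

Such a pair has $|u|\le1$ and $0\le v\le\sqrt5$.

SKIP is the map $(u,v)\mapsto(u+v,u+2v)$. It sends $\mathbf e$ to $\rho\mathbf e$ and $\mathbf c$ to $\mathbf c/\rho$. ERASE is the same map followed by the translation $(-\varphi,-\varphi-1)=-\mathbf e$. For WRITE the translation is $(1-\varphi,2-\varphi)=\mathbf c/\rho$. On stacks, these lines therefore act as follows:

$$\text{SKIP}:(0x,y)\mapsto(x,0y),\quad \text{ERASE}:(1x,y)\mapsto(x,0y),\quad \text{WRITE}:(0x,y)\mapsto(x,1y).$$

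After SKIP we have $v=\rho\langle x\rangle+\langle0y\rangle$. This is at least $1$ if $x_1=1$, and less than $\varphi^{-1}+\varphi^{-3}<0.9$ if $x_1=0$. So SKIP branches on the next input bit.

The lines TURN1, TURN2 and TURN3, in this order, give

$$(u,v)\mapsto(0,v)\mapsto(v,0)\mapsto(v,3v).$$

If the input stack is all zeros, then $v=\langle y\rangle$. Since $(1,3)=\mathbf e+\mathbf c/\rho$, the resulting registers represent the stacks $(y,0y)$. The intermediate registers satisfy the bounds in Definition 2. Any run that uses the lines only in these ways is clean.

*Step 2: two stacks of symbols.* Fix an alphabet $\{0,1,\dots,p\}$, with $0$ as the blank, and let $L=4p+1$. Encode a symbol $j\ge1$ by $L$ bits with a single one in position $2j$. Encode the blank by $L$ zeros. Represent symbol stacks $X$ and $Y$ by $x=\mathrm{code}(X)$ and $y=0\,\mathrm{code}(Y)$. A finite control, stored in the line number, can perform two operations.

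A *move* pops a symbol from $X$ and pushes onto $Y$ a symbol $j'$ that may depend on it. It takes $L$ lines.

- Among the first $2p$ lines, each odd-numbered one is a SKIP that inspects the next bit. The following line removes that bit by SKIP or ERASE. The control then knows the popped symbol.
- The remaining lines are SKIPs, except that line $L-2j'$ is a WRITE if $j'\ne0$. Note that $L-2j'>2p$.

The written one ends in position $2j'+1$ of $y$. Thus $y$ becomes $0\,\mathrm{code}(j'Y)$, as required.

A *turn* is allowed when $X$ is entirely blank, and it replaces both stacks by $0Y$. It consists of $L-1$ SKIPs, after which $y=\mathrm{code}(0Y)$, followed by the three TURN lines.

*Step 3: simulating $M$.* Take $M$ to have one two-way infinite tape. Write a configuration as a word of cells, one of which also carries the head and its state. The next content of a cell is determined by that cell and its two neighbors. Add two symbols, $\sharp$ and $\bot$.

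The program works in passes. At the start of each pass, both stacks hold a word

$$C\,\sharp\,J\,\bot \tag{7}$$

followed by blanks. Here $C$ is the current configuration or its reversal, and the control knows which. The word $C$ has at least two cells before the head and at least one after it. The word $J$ contains no $\bot$.

To begin, the program pops five blanks while pushing $\bot,\sharp,0,H,0$, where $H$ is a blank cell carrying the initial state. A turn then gives $00H0\,\sharp\,\bot$, which has the form (7).

Let $C=c_1\cdots c_l$, and let $C'=c'_1\cdots c'_l$ be the same cells after one step of $M$. Cells outside $C$ count as blank, and the head stays inside $C$. A pass proceeds as follows.

1. Pop $c_1$ and push $\sharp$.
2. For $1\le i<l$, pop $c_{i+1}$ and push $c'_i$. Then pop $\sharp$ and push $c'_l$.
3. Pop the symbols of $J\bot$, pushing a blank for each.
4. After $\bot$, the input is blank. Perform a turn.

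This needs only finite control. Both stacks now hold

$$0^{|J|+2}\,\mathrm{reverse}(C')\ \sharp\ (C\,\sharp\,J)\ \bot .$$

The head had at least one cell before it in $C'$, so it has at least one after it in the reversal. It also has at least two new blanks before it. The form (7) is restored.

The program goes to HALT when it pops a cell carrying a halting state. Each pass is finite, so this happens exactly when $M$ halts. ∎

### B.2 Proof of Proposition 3

An up-step has $B_{-k}\in[z+d-1,z+d]$, so her case follows from Proposition 1(b). For a down-step,

$$\beta_k-B_{-k}=B_k+(\beta_k-z)-d,\qquad 0\le B_k\le2.$$

This is at most $1$ when $d\ge\ell+2$ and at least $2$ when $d\le\ell-2$.

A ramp's best response is $[B_k+\ell-d]_1^{1+w}$, which gives (a). In case (b), $\ell-d$ has the sign of $\ell$ and absolute value at least $w$. Every $B_k\in[1,1+w]$, including $h$, is then sent to $h$. In case (c), $d=-z$. Both the best response and $R(-z)$ equal $1+w$, because $z+\ell\ge1+w$. ∎

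### B.3 Proof of Proposition 4

*Ramps.* By (2), a perfect square $\beta_k=i^2$ comes from the integer ratio $r_k=2i(i+1)$. This covers the leader. For large $q$, every interval of length $9q$ in $[0,2q^2]$ contains three squares. Add the following ramps.

- Add one ramp with $\beta_k=\hat\beta$ and width $q(a_{N'}-a_2+11)$. Her sloped segment contains $I_2^+,\dots,I_{N'}^+$ and lies in $q[a_2-7,a_{N'}+7]$.
- For each line $s\notin\{2,\dots,N'\}$, add $m_s$ ramps of width $17q$. Choose their levels in $q[a_s-13,a_s-4]$ so that the numbers $z+\ell$ are distinct squares. Their sloped segments contain $I_s^+$ and lie in $q[a_s-13,a_s+13]$.
- For each line $s$, add $m'_s$ ramps of width $17q$. Choose their levels in $q[-a_s+4,-a_s+13]$, again giving distinct squares. Their sloped segments contain $I_s^-$ and lie in $q[-a_s-13,-a_s+13]$.

All widths are $O(q)$, and all levels satisfy $|\ell|=q^2/4+O(q)$. The requirements of Section 5.2 therefore hold. Addresses are $20$ apart, so no sloped segment meets any further window.

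Let $Q$ be the sum of the ramps' response functions. On each window, $Q$ has the same slope as $P$, so $P-Q$ is constant there. This constant is an integer. Indeed, the only noninteger constants involved are $qb_s$ and $\hat\beta-z$ on the windows $I_2^+,\dots,I_{N'}^+$. Both lie in $\mathbb Z-q\varphi$, by Table 1 and (4), and only their difference enters $P-Q$.

*Steps.* Consecutive windows are at least $q/10\ge4$ apart. If $P-Q$ changes by $\Delta$ from one window to the next, place $|\Delta|$ steps at the midpoint of the gap. Use up-steps if $\Delta>0$ and down-steps if $\Delta<0$. This gives conditions 1 and 2. The constant $S_0$ is the total response at $d=0$, so it is a nonnegative integer.

We have $P-Q=q^2/4+O(q)$ on all windows to the left of $I_1^-$, and $P-Q=O(q)$ on the others. There are thus $q^2/4+O(q)$ steps, each with data size at most $2$. The pool's data sizes sum to at most $q^2/2+O(q)$, which gives condition 3.

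Finally, every step has $z+\ell\ge2$, and her defining condition allows a nonempty open interval of ratios $r_k$. The ratios $2\sigma(\sigma+1)$ with rational $\sigma>0$ are dense in $(0,\infty)$ and give $\beta_k=\sigma^2$. Choose such ratios, all distinct from one another and from those already used. Writing each ratio as $\theta_k/A_k$ gives an integer game satisfying condition 4. ∎

### B.4 Proof of Theorem 3

Use the program of Proposition 2 and the game of Proposition 4. Property 1 is immediate.

*Equilibrium.* Let $S$ be the pool's total batchsize. Since $0\le S\le2z/3$, the leader's best response is always $z-S$. Every pure equilibrium therefore has $d=0$. In an equilibrium each ramp contributes at least $1$, so Proposition 3 forces every pool member to play $R(0)$. Conversely, these batchsizes and the leader's response form an equilibrium, by the same proposition. This proves property 2, with $B^*=z$.

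*The recurrence.* Along the dynamics, $d(0)=-z$, $S(0)=0$, and

$$d(n)=S(n)-S(n-1)\qquad(n\ge1). \tag{8}$$

Suppose that $d(0),\dots,d(n)$ lie in windows and that consecutive terms have a nonpositive product. We claim that every pool member plays $R(d(n))$ in round $n+1$. For steps, and for ramps when $n=0$, this follows directly from Proposition 3. For a ramp and $n\ge1$, argue by induction. If $\ell d(n)\le0$, case (b) applies. Otherwise $\ell d(n-1)\le0$, so she is at rest in round $n$ and case (a) applies. Under this supposition, therefore,

$$S(n+1)=S_0+P(d(n)). \tag{9}$$

*Simulation.* Let $s_0=N,s_1,s_2,\dots$ be the lines executed, and let $(u_i,v_i)$ be the registers just before $s_i$. We show by induction that the supposition holds throughout the run and that, for $i\ge1$,

$$S(2i)=S_0+qu_i,\qquad S(2i+1)=S_0+q(a_{s_i}-v_i). \tag{10}$$

First, (9) gives $S(1)=S_0+qa_N$. Hence $d(1)$ lies in the unbounded window $I_N^+$, where $P=0$. It follows that $S(2)=S_0$, $d(2)=-qa_N$ and $S(3)=S_0+qa_{s_1}$. This is (10) for $i=1$, since $u_1=v_1=0$.

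Assume (10) for $i$, and write $s=s_i$. By (8),

$$d(2i+1)=q\,(a_s-u_i-v_i).$$

The run is clean, so this positive number lies in $I_s^+$. Equations (3), (5) and (9) give $S(2i+2)=S_0+qu_{i+1}$. Then

$$d(2i+2)=q\,(-a_s+u_{i+1}+v_i)$$

is negative and lies in $I_s^-$. If $s$ is a SKIP, then $u_{i+1}+v_i=v_{i+1}$, so this number lies in the window of the correct successor. Applying (5) again gives $S(2i+3)=S_0+q(a_{s_{i+1}}-v_{i+1})$. This completes the induction.

*The two outcomes.* If $s_i$ is HALT, the same computation gives $S(2i+2)=S(2i+3)=S_0$. Since $P(0)=0$, we have $d(n)=0$ for all $n\ge2i+3$. From round $2i+4$ onward, the profile is the equilibrium.

If the program never halts, $d(n)$ is positive in odd rounds and negative in even rounds. For large $q$,

$$|d(n)|\ge q(a_1-4)>q^2/4>z/5 .$$

This proves properties 3 and 4. ∎

### B.5 Proofs of the Corollaries

By Theorem 3, either test in Corollary 1 would decide the halting problem. So would a computable time bound, because the dynamics can be computed exactly for that many rounds (Appendix A.3).

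For Corollary 2, apply the construction to a fixed machine whose halting problem on finite inputs is undecidable. Given an input, let $x$ encode the corresponding word (7), with $J$ empty and $C$ not reversed. The registers $(u,v)=\langle x\rangle(1,3)$ represent the start of a pass. Let $s$ be the line that begins such a pass, and let $s^-$ be a TURN3 line leading to it.

Give each pool member the initial batchsize $R(q(\langle x\rangle-a_{s^-}))$, and give the leader $z-S_0-qu$. These batchsizes are feasible for large $q$. They lie in $\mathbb Z[\varphi]$ because $\rho^{-1}=2-\varphi$. By (5), this profile has

$$S=S_0+q(a_s-v),\qquad d=q(a_s-u-v),$$

and all ramps of positive level are at rest. This is the situation in an odd round of Appendix B.4, so the induction continues from it. The dynamics converge exactly when the machine halts on the given input. ∎
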